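# Time or Cause: The Price of Mixing Temporal and Hindsight Credit for Tabular Softmax Policies with Nonnegative Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid credit assignment mixes REINFORCE with a hindsight-based causal gradient estimator, in the hope of matching the better of the two on each task. We determine how far this is possible for tabular softmax policies, time-indexed states and nonnegative rewards, when exact hindsight posteriors are supplied for free. Let the horizon be $n+1\ge4$. Suppose that on every task an estimator's mean squared error is at most $\rho_R$ times that of REINFORCE and at most $\rho_C$ times that of the causal estimator. For unbiased estimators there is no trade-off: any finite $\rho_C$ forces $\rho_R\ge n^2/(4(n-1))$, a value that the causal estimator attains on its own. For arbitrary estimators and large batches, we find the trade-off up to universal constants. The best $\rho_C$ diverges with the batch size when $\rho_R\ll\sqrt n$, and has order $n^2/\rho_R$ when $\sqrt n\ll\rho_R\ll n$. The latter rate is attained by clipping the REINFORCE average to a Student interval around the causal average. The lower bounds use a single decision between two actions.

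## 1 Introduction

A policy-gradient method must decide which earlier actions receive credit for a reward. REINFORCE credits every action that preceded it (Williams, 1992). Hindsight methods ask how likely each action is once the reward is known (Harutyunyan et al., 2019; Meulemans et al., 2023). Hybrid Delay-aware Credit Assignment (HDCA; Anonymous, 2026) mixes these temporal and causal signals separately for each source time and delay. Its oracle weights minimize the mean squared error (MSE), so the mixture is at least as accurate as either ingredient.

That guarantee assumes that errors at different source–delay pairs decouple (Assumption E.5.3 of Anonymous, 2026). The authors identify this as an approximation, and show that the summed causal estimator need not be a Rao–Blackwellization of REINFORCE. This leaves two questions, even when the hindsight model is exact.

**(Q1) How much can exact hindsight hurt?** With exact posteriors, HDCA puts all its weight on the causal estimator. The variance ordering of Meulemans et al. (2023) supports this choice for one decision and one rewarded step. It does not cover several delayed rewards.

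**(Q2) Can a better rule match both estimators?** One could estimate covariances, let the weights depend on the whole batch, accept some bias, or give up convex mixing. A limit on hybrid credit assignment must cover all of these options.

**Contributions.** We answer both questions for tabular softmax policies with time-indexed states and nonnegative rewards. We find the exact worst-case variance inflation of the oracle hybrid at every mixing level (Section 3.1). We prove that any unbiased estimator within a finite factor of the causal estimator inherits its full worst case (Section 3.2). For arbitrary estimators and large batches, we prove lower and upper bounds on the trade-off that match up to constants, with a threshold at the square root of the horizon (Section 3.3). Appendix A reviews earlier work, and Appendices B–F contain the proofs.

## 2 Background and Notation

A *task* is a finite MDP of horizon $T=n+1$ together with a policy $\pi_\theta$, subject to the following conditions.

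- Each state occurs at only one time and has its own finite action set.
- The pair $(R_t,S_{t+1})$ is drawn jointly given $(S_t,A_t)$. Rewards take finitely many nonnegative values.
- The policy is a softmax with one logit per state–action pair.

The target is $g=\nabla_\theta\,\mathbb E\sum_tR_t$. We write $\mathcal V(G)=\mathbb E\|G-\mathbb EG\|^2$, $x_+=\max\{x,0\}$ and $x_-=(-x)_+$.

As in HDCA, the outcome used for hindsight is the reward itself. The *delay-conditioned* posterior is $\mathbb P(A_t=a\mid S_t=s,R_{t+z}=u)$, with input $(s,u,z)$. The *pooled* posterior conditions on reward $u$ at a uniformly drawn future time, with input $(s,u)$. Fix either version. Write $x_{t,z}$ for its input at the pair $(t,z)$, and $h^\star(a\mid x_{t,z})$ for its value.

Let $\psi_t(a)=\nabla_\theta\log\pi_\theta(a\mid S_t)$. For weights $\alpha_{t,z}\in[0,1]$ that are functions of $x_{t,z}$, the oracle hybrid is

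$$
G_H=\sum_t\psi_t(A_t)R_t+\sum_t\sum_{z=1}^{n-t}R_{t+z}\Big[(1-\alpha_{t,z})\psi_t(A_t)+\alpha_{t,z}\sum_ah^\star(a\mid x_{t,z})\psi_t(a)\Big].\tag{1}
$$

Weight zero gives the *temporal estimator* $G_R$, which is REINFORCE without a baseline. Weight one gives the *causal estimator* $G_C$. Its pooled version is COCOA-reward (Meulemans et al., 2023), and its delay-conditioned version is the causal part of HDCA. All our results hold for both versions.

An *estimator* $\widehat G$ is any function, possibly randomized, of $m$ independent on-policy trajectories, the policy, and the *exact hindsight table*. This table lists both posteriors at every attainable input with nonzero reward. HDCA likewise excludes zero rewards from hindsight training.

**Definition 2.1 (Competitiveness).** For finite $\rho_R,\rho_C\ge1$, an estimator is $(\rho_R,\rho_C)$-*competitive* if, on every task of horizon $n+1$,

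$$
m\,\mathbb E\|\widehat G-g\|^2\le\min\{\rho_R\mathcal V(G_R),\ \rho_C\mathcal V(G_C)\}.\tag{2}
$$

Matching the better of the two batch averages on every task means being $(1,1)$-competitive.

## 3 Results

### 3.1 The Exact Cost of Trusting Exact Hindsight

Each delay-conditioned causal term has at most the variance of its temporal counterpart. However, every delayed reward carries its own evidence about the same action, and misleading evidence can arrive at all delays together.

**Theorem 3.1.1 (Sharp variance inflation).** *Let $n\ge2$ and $\alpha\in[0,1]$. On every task, an oracle hybrid with weights in $[0,\alpha]$ is unbiased and satisfies*

$$
\mathcal V(G_H)\le\Big(1+\frac{(n\alpha-2)_+^2}{4(n-1)}\Big)\mathcal V(G_R).\tag{3}
$$

*The factor is best possible for the constant weight $\alpha$. In particular, the best constant in $\mathcal V(G_C)\le\Gamma_n\mathcal V(G_R)$ is*

$$
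\Gamma_n=\frac{n^2}{4(n-1)}.
$$

The proof is in Appendices C and E.1. Exact hindsight therefore never increases variance with two delayed rewards, but can do so with three. A constant weight avoids an increase on all tasks exactly when $\alpha\le2/n$.

### 3.2 Unbiased Estimators Cannot Interpolate

Lowering $\alpha$ improves the guarantee against REINFORCE. One might hope to gain this protection while losing only a bounded factor against the causal estimator.

**Theorem 3.2.1 (Rigidity).** *Let $n\ge3$ and $m\ge1$. If an estimator is unbiased on every task and is $(\rho_R,\rho_C)$-competitive for some finite $\rho_C$, then $\rho_R\ge\Gamma_n$. The batch average of $G_C$ is $(\Gamma_n,1)$-competitive.*

The proof is in Appendix E.2. Intuitively, there are tasks on which causal credits cancel almost perfectly. They force the estimator's response to one particular kind of episode. Unbiasedness then determines its response to the episodes on which hindsight is most misleading.

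### 3.3 The Trade-off for Arbitrary Estimators

Allowing bias creates a trade-off. Let $\Phi_{n,m}(\rho)$ be the infimum of those $\rho_C\ge1$ for which some estimator is $(\rho,\rho_C)$-competitive, with $\inf\emptyset=\infty$.

**Theorem 3.3.1 (Three regimes).** *There are universal constants $c,C>0$ such that the following hold for all $n\ge3$ and $\rho\ge1$.*

*(i) If $\rho\le c\sqrt n$, then $\Phi_{n,m}(\rho)\ge c_nm^{\eta_n}$ for all large $m$. Here $c_n>0$ depends only on $n$, and*

$$
\eta_n=\frac{\log(2(n-1)/3)}{\log(3(n-1)/2)}>0.
$$

*(ii) Let $m\ge2n^2$. Then $\Phi_{n,m}(\rho)\ge cn^2/\rho$ for $\rho\le cn$, and $\Phi_{n,m}(\rho)\le Cn^2/\rho$ for $C\sqrt n\le\rho\le n$.*

*(iii) If $\rho\ge\Gamma_n$, then $\Phi_{n,m}(\rho)=1$.*

*Moreover, if $m\ge2n^2$, every $(\rho_R,\rho_C)$-competitive estimator has $\max\{\rho_R,\rho_C\}\ge n/72$.*

The lower bounds are proved in Appendix E.3, and (iii) follows from Theorem 3.1.1.

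The upper bound in (ii) comes from the following rule, applied to each gradient coordinate. Let $X_i$ and $Y_i$ be the temporal and causal estimates from trajectory $i$, with averages $\bar X$ and $\bar Y$. Put $Q^2=\sum_i(Y_i-\bar Y)^2$, and define

$$
\widehat G_\kappa=\text{the point of }\big[\bar Y-\kappa Q/m,\ \bar Y+\kappa Q/m\big]\text{ nearest to }\bar X.\tag{4}
$$

**Theorem 3.3.2 (Clipping attains the trade-off).** *For $m\ge n\ge3$ and $\kappa>0$, the estimator $\widehat G_\kappa$ is $\big(C_1(\sqrt n+n^2/\kappa^2),\,(1+\kappa)^2\big)$-competitive, where $C_1$ is universal.*

The proof is in Appendix F. The main danger is a batch that misses rare episodes with large causal credit. Bayes' rule forces the rewards in those episodes to appear also in many other episodes, under the less likely action. There they either widen the interval in (4), or are cancelled by rewards so large that REINFORCE is itself noisy.

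## 4 Diagnostic Tasks

All numbers in this section are closed-form calculations.

### 4.1 Simultaneous Rewards

Take $n=100$ and a single binary decision. Action 1 has probability $10^{-3}$ and yields one unit reward at a uniformly random delay. Action 0 usually yields nothing. With overall probability $10^{-5}$, it is taken and yields a *burst* of unit rewards at all delays. This is the daisy information structure of Dubins & Pitman (1980), arranged over delays.

Every unit reward gives action 1 posterior probability $1/2$. On a burst, the causal estimate for that action's logit is $49.9$, while the temporal estimate is $-0.1$. The variance ratio is about $25.22$, close to $\Gamma_{100}\approx25.25$.

Now attach an immediate reward to each burst, chosen to cancel its causal credit. The hindsight table stays the same, but the gradient changes and the causal estimator becomes the better one. A batch without a burst cannot tell the two tasks apart. Appendix D adds further layers of rewards that cancel almost all the remaining causal noise.

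### 4.2 Why the Restrictions Are Needed

**Signed rewards.** Take $T=2$, a fair action $I\in\{0,1\}$ and $R_1=1$. If $R_0=-1$, the temporal estimate for action 1 is always $0$. If $R_0=2I-1$, the causal estimate is always $1/2$. The two problems share a hindsight table, and they produce the same data when all $m$ actions are $0$. Hence no estimator satisfies (2) on both with finite factors.

**Shared parameters.** Let two fair binary decisions share one Bernoulli logit. Let $S_1$ record $A_0$, and pay only $R_2=\mathbf 1\{A_0\ne A_1\}$. Then $G_R=R_2(A_0+A_1-1)=0$, whereas $G_C=R_2(A_1-\frac12)$ has variance $1/8$. No multiplicative bound like (3) holds.

## 5 Conclusion

Even with exact hindsight, tabular softmax policies and nonnegative rewards, no estimator at large batch sizes stays within a horizon-independent factor of both temporal and causal credit. The best guarantee for unbiased estimators is that of the causal estimator alone. Biased estimators can trade one guarantee for the other, down to a factor of order $\sqrt T$ against REINFORCE.

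These are worst-case statements. The hard tasks use events that become rarer as the batch grows, so they do not rule out adaptation on a fixed task as $m\to\infty$. The constants in Section 3.3 are not optimized, and the two transition points are located only up to constant factors.

## References

Anonymous. Time and cause: Reliability-adaptive hybrid credit assignment in reinforcement learning. Under review at ICLR 2027, 2026.

R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27, 1956.

L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24, 1996.

K. Burdzy and J. Pitman. Bounds on the probability of radically different opinions. arXiv:1903.07773, 2019.

L. Cesani, M. Papini, and M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.

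L. E. Dubins and J. Pitman. A divergent, two-parameter, bounded martingale. *Proceedings of the American Mathematical Society*, 78(3):414–416, 1980.

B. Efron and C. Morris. Limiting the risk of Bayes and empirical Bayes estimators, Part I: The Bayes case. *Journal of the American Statistical Association*, 66, 1971.

A. Harutyunyan et al. Hindsight credit assignment. *NeurIPS*, 2019.

Y. Liu, P.-L. Bacon, and E. Brunskill. Understanding the curse of horizon in off-policy evaluation via conditional importance sampling. *ICML*, 2020.

A. Meulemans, S. Schug, S. Kobayashi, N. D. Daw, and G. Wayne. Would I have gotten that reward? Long-term credit assignment by counterfactual contribution analysis. *NeurIPS*, 2023.

G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165, 2026.

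D. Panchenko. Symmetrization approach to concentration inequalities for empirical processes. *Annals of Probability*, 31, 2003.

R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8:229–256, 1992.

K. Young. Variance reduced advantage estimation with $\delta$ hindsight credit assignment. arXiv:1911.08362, 2019.

Z. Zhao, S. Zhang, and K. Wang. Variance-optimal control variates for learning with black-box feedback. arXiv:2610.04766, 2026.

## A Related Work

The closest work is Anonymous (2026), from which we take the hybrid (1) and the delay-conditioned posterior. Its Theorem E.5.4 derives optimal weights under decoupling. Our results do not contradict that theorem; they quantify what remains possible without its assumption. Meulemans et al. (2023) prove a covariance ordering for one decision and one rewarded step, and study longer problems empirically. Young (2019) proves variance reduction for a different hindsight advantage estimator, built from temporal-difference errors.

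It is known that improving each term of a sum need not improve the sum. Liu et al. (2020) give counterexamples and sufficient conditions for conditional importance sampling. Zhao et al. (2026) show that exact action values can be arbitrarily far from variance-optimal when parameters are shared. Our examples need no parameter sharing, and our lower bounds apply beyond any fixed family of estimators. Recent lower bounds for policy optimization (Cesani et al., 2026; Paczolay et al., 2026) concern worst-case sample complexity, rather than task-by-task comparison with two reference estimators.

Several of our tools are classical. The depth-zero task below is the daisy of Dubins & Pitman (1980); see also Burdzy & Pitman (2019, Example 2.3). Appendix E.3 uses Le Cam's two-point method, with unseen rare events as in Bahadur & Savage (1956) and unequal risk constraints as in Brown & Low (1996). Rule (4) is a limited-translation rule in the spirit of Efron & Morris (1971). Lemma F.1 is a standard symmetrization argument (compare Panchenko, 2003). To our knowledge, the sharp bound (3), the cancellation construction, the rigidity theorem and the three-regime trade-off are new.

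## B Reduction to One Coordinate

Both sides of (3), and the MSE of (4), are sums over logits. It suffices to prove the upper bounds for one logit $(s,a)$, where $s$ occurs at time $t$ and has at least two actions.

Put $I=\mathbf 1\{A_t=a\}$ and $p=\pi_\theta(a\mid s)$. Relabel the rewards from time $t$ onward as $R_0,\dots,R_n$, padding with zeros. On episodes that miss $s$, set these rewards to zero and draw $I\sim\mathrm{Bernoulli}(p)$ independently. For $k\ge1$, let $x_k$, $h_k$ and $\alpha_k$ be the input, the posterior probability of $a$ and the weight at delay $k$. Their values are irrelevant when $R_k=0$.

Replacing $(I,p,h_k)$ by $(1-I,1-p,1-h_k)$ only changes the signs of the estimates. We therefore assume $p\le1/2$.

Sums over $k$ run from $1$ to $n$. Let $W=R_0+\sum_kR_k$ and $B=\sum_kR_kh_k$. The coordinates of $G_R$, $G_C$ and $G_H$ are

$$
X=(I-p)W,\qquad Y=R_0I+B-pW,\qquad H=X-\sum_k\alpha_kR_k(I-h_k).
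$$

From now on, $g$ denotes the scalar $\mathbb EX$.

Let $f$ be any function of the input that vanishes at zero reward. The definition of the posterior gives $\mathbb E\sum_kf(x_k)(I-h_k)=0$. This holds term by term under delay conditioning, and after summing over $k$ under pooling. Equivalently,

$$
\mathbb E\sum_kf(x_k)h_k(1-I)=\mathbb E\sum_kf(x_k)(1-h_k)I.\tag{5}
$$

In particular, $\mathbb EY=\mathbb EH=g$ and $\mathbb E[R_0I+B]=\mathbb E[WI]$.

**Lemma B.1.** $\operatorname{Var}X\ge(1-p)^3\,\mathbb E[W^2I]$.

*Proof.* Since $\operatorname{Cov}(X_+,X_-)\le0$, we have $\operatorname{Var}X\ge\operatorname{Var}X_+$. Also $X_+=(1-p)WI$, and Cauchy–Schwarz gives $(\mathbb EX_+)^2\le p\,\mathbb EX_+^2$. Thus $\operatorname{Var}X\ge(1-p)\mathbb EX_+^2$. ∎

## C The Variance Bound

*Proof of (3).* We bound $H^2-X^2$ separately for the two values of $I$.

On $I=1$, put $d_k=\alpha_k(1-h_k)\in[0,1]$ and $\Delta=\sum_kR_kd_k$. Since $2(1-p)\ge1$, each $k$ satisfies $2(1-p)W-\Delta\ge R_k(2(1-p)-d_k)$. Hence

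$$
H^2-X^2=-\Delta\big(2(1-p)W-\Delta\big)\le-\sum_kR_k^2d_k\big(2(1-p)-d_k\big).
$$

On $I=0$, we have $X=-pW\le H\le\sum_kR_k(\alpha_kh_k-p)_+$. Cauchy–Schwarz gives

$$
H^2-X^2\le n\sum_kR_k^2(\alpha_kh_k-p)_+^2.
$$

Apply (5) with $f(x_k)=R_k^2(\alpha_kh_k-p)_+^2/h_k$, reading $0/0$ as $0$. As the means agree,

$$
\operatorname{Var}H-\operatorname{Var}X\le\mathbb E\Big[I\sum_kR_k^2\,\Psi(\alpha_k,h_k)\Big],
$$

where

$$
\Psi(w,h)=n(wh-p)_+^2\frac{1-h}{h}-w(1-h)\big(2(1-p)-w(1-h)\big).
$$

If $h\le p$, then $\Psi\le0$. Otherwise write $1-h=(1-p)d$ with $0\le d<1$. Then $h\ge1-d$ and $(wh-p)_+\le w(1-p)(1-d)$. For $w\le\alpha$,

$$
\begin{aligned}
\Psi(w,h)&\le(1-p)^3nw^2d(1-d)-(1-p)^2wd(2-wd)\\
&\le(1-p)^3\big[(nw-2)wd-(n-1)(wd)^2\big]\\
&\le(1-p)^3\,\frac{(n\alpha-2)_+^2}{4(n-1)}.
\end{aligned}
$$

Finally, use $\sum_kR_k^2\le W^2$ and Lemma B.1. ∎

## D The Hard Tasks

In each hard task, the agent chooses action 1 with probability $\pi(1)=p\le1/2$ at time zero, and action 0 otherwise. The environment draws the whole reward sequence, pays $R_0$ and stores the rest in the state. Later states have a single action. An episode is thus described by $(I,R_0,\dots,R_n)$. Call it *quiet* if all its rewards vanish.

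Let $\nu$ be a finitely supported measure on non-quiet episodes. For small $\varepsilon>0$, the task $\mathcal M(\varepsilon\nu)$ gives these episodes the probabilities $\varepsilon\nu$. The remaining probability of each action goes to its quiet episode.

The gradient is $(g,-g)$, padded with zeros, and $\mathcal V(G_R)=2\operatorname{Var}X$ and $\mathcal V(G_C)=2\operatorname{Var}Y$. Replacing an estimator by half the difference of its two relevant coordinates preserves unbiasedness and gives the scalar form of (2). We therefore work with scalars.

Fix $h\in(p,1)$ and set $\lambda=nh/(1-h)$. Let $a_j=1$ for even $j$ and $a_j=0$ for odd $j$. Define

$$
e_0=h-p,\qquad e_j=\frac{p(1-p)}{2+p}\ \ (j\ge2\text{ even}),\qquad e_j=-\frac{p(1-p)}{3-p}\ \ (j\text{ odd}),
$$

$$
r_j=\frac{h-p}{(n-1)^j|e_j|},\qquad q_j=\frac\lambda p\Big(\frac{3(n-1)}2\Big)^j.
$$

For a depth $J\ge0$ and a bit $b\in\{0,1\}$, the measure $\nu_{J,b}$ consists of the following episodes. Rewards not listed are zero.

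| Episode | Action | Total mass | Rewards |
|---|---|---|---|
| burst $\beta_b$ | $0$ | $1$ | $R_0=bn(h-p)/p$ and $R_1=\dots=R_n=1$ |
| level $j$, $0\le j<J$ | $a_j$ | $\pi(a_j)q_j$ | $r_j$ at one uniform delay, $r_{j+1}$ at the other $n-1$ |
| level $J$ | $a_J$ | $\pi(a_J)q_J$ | $r_J$ at one uniform delay |

Depths $J\ge1$ are used only when $n\ge3$. Then $r_0=1$, and $r_{j+1}/r_j\le3/4$ for $j\ge1$. For fixed $p$, the values $r_j$ are therefore distinct for all but countably many $h$. We call such $h$ *generic*, and require this when $J\ge1$.

**Lemma D.1 (Cancellation).** *At every delay, and hence also after pooling, the reward $r_j$ gives action 1 the posterior $p+e_j$, for $0\le j\le J$. Moreover, $Y(\beta_0)=n(h-p)$ and $Y(\beta_1)=0$. For $n\ge3$,*

$$
\int Y^2\,d\nu_{J,1}\le\delta_J:=\frac\lambda p\Big(\frac3{2(n-1)}\Big)^J,\qquad\int X^2\,d\nu_{J,0}\le\frac{576\lambda}{p^2}+p^2n^2.\tag{6}
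$$

*Proof.* At a given delay, the value $1$ has mass $\lambda/n$ under action 1 and mass $1$ under action 0. Its posterior is $h$.

For $j\ge1$, the value $r_j$ has mass $\pi(a_j)q_j/n$ under $a_j$ and mass $\pi(a_{j-1})q_{j-1}(n-1)/n$ under the other action. The likelihood ratio is $3/2$ in favor of $a_j$. The posterior is thus $3p/(2+p)$ for even $j$ and $2p/(3-p)$ for odd $j$, which equals $p+e_j$.

On a burst, $Y=n(h-p)-pR_0$. Since $r_je_j=(-1)^j(h-p)/(n-1)^j$, on each level $j<J$ we have

$$
Y=r_je_j+(n-1)r_{j+1}e_{j+1}=0.
$$

On level $J$ we have $|Y|\le(n-1)^{-J}$, and the mass is at most $q_J$. This proves the first bound.

For the second, $|e_j|\ge p/6$ when $j\ge1$, so $r_j\le6/(p(n-1)^j)$ for all $j\ge0$. On level $j$, it follows that $W\le12/(p(n-1)^j)$. Also $\pi(a_j)(a_j-p)^2\le p$. Level $j$ therefore contributes at most $144\lambda p^{-2}(3/4)^j$. The burst $\beta_0$ contributes $p^2n^2$. ∎

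## E Lower Bounds

### E.1 Sharpness of Theorem 3.1.1

Use $\mathcal M(\varepsilon\nu_{0,0})$ with constant weight $\alpha$. Since $g=O(\varepsilon)$,

$$
\lim_{\varepsilon\to0}\frac{\operatorname{Var}H}{\operatorname{Var}X}=\frac{\lambda\big(1-p-\alpha(1-h)\big)^2+n^2(\alpha h-p)^2}{\lambda(1-p)^2+n^2p^2}.\tag{7}
$$

As $p\to0$, this tends to $1+(n\alpha-2)x-(n-1)x^2$, where $x=\alpha(1-h)$. If $n\alpha>2$, choose $h$ so that $x=(n\alpha-2)/(2(n-1))$, which lies in $(0,\alpha)$. Otherwise let $h\to1$. In both cases we obtain the factor in (3). ∎

### E.2 Proof of Theorem 3.2.1

The final claim follows from (3). For the lower bound, fix $p$, a generic $h$ and a depth $J\ge1$. Let $\nu$ range over the combinations of $\nu_{0,0}$, $\nu_{J,0}$ and $\nu_{J,1}$ with strictly positive coefficients.

By Lemma D.1, all the tasks $\mathcal M(\varepsilon\nu)$ have the same policy, attainable inputs and hindsight table. Averaging out internal randomness preserves the mean and cannot increase the MSE. On this family, the estimator is then one fixed function on a finite set of batches.

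**Step 1: reduce to one non-quiet episode.** As $\varepsilon\to0$, both $g$ and the MSE tend to zero, while each all-quiet batch retains positive probability. So $\widehat G=0$ on all-quiet batches.

For a non-quiet episode $\tau$, define

$$
\varphi(\tau)=\sum_{i=1}^m\mathbb E\,\widehat G(\omega_1,\dots,\omega_{i-1},\tau,\omega_{i+1},\dots,\omega_m),
$$

where the $\omega_j$ are independent quiet episodes with actions drawn from $\pi$. Batches with two or more non-quiet episodes have probability $O(\varepsilon^2)$. Using Cauchy–Schwarz for the second relation,

$$
\mathbb E\widehat G=\varepsilon\int\varphi\,d\nu+O(\varepsilon^2),\qquad m\,\mathbb E\widehat G^2\ge\varepsilon\int\varphi^2\,d\nu-O(\varepsilon^2).
$$

Divide by $\varepsilon$ and let $\varepsilon\to0$. Unbiasedness and (2) give

$$
\int\varphi\,d\nu=\int Y\,d\nu,\qquad\int\varphi^2\,d\nu\le\min\Big\{\rho_R\int X^2\,d\nu,\ \rho_C\int Y^2\,d\nu\Big\}.\tag{8}
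$$

The function $\varphi$ does not depend on $\nu$. By continuity, (8) also holds for each of the three generating measures.

**Step 2: determine the response to a burst.** Put $\xi=\varphi(\beta_1)$. Applying (8) to $\nu_{J,1}$ gives $\xi^2\le\rho_C\delta_J$. Subtracting the mean identities for $\nu_{J,0}$ and $\nu_{J,1}$ gives $\varphi(\beta_0)=n(h-p)+\xi$.

**Step 3: transfer to depth zero.** By the mean identity for $\nu_{0,0}$, the integral of $\varphi$ over its level-zero episodes is $\lambda(h-p)-\xi$. These episodes have mass $\lambda$. Cauchy–Schwarz and (8) yield

$$
\rho_R\big(\lambda(1-p)^2+n^2p^2\big)\ge\big(n(h-p)+\xi\big)^2+\frac{(\lambda(h-p)-\xi)^2}\lambda.
$$

Let $J\to\infty$. Then $\delta_J\to0$, so $\xi\to0$ and $\rho_R$ is at least the ratio (7) at $\alpha=1$. Let $p\to0$ and $h\to n/(2(n-1))$ through generic values. This gives $\rho_R\ge\Gamma_n$. ∎

### E.3 Lower Bounds in Theorem 3.3.1

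Compare $\mathcal M(\nu_{J,0}/m)$ and $\mathcal M(\nu_{J,1}/m)$, where $m\ge2$ is large enough for both to be defined. They share a hindsight table, and their gradients differ by $n(h-p)/m$.

Their batch laws coincide on the event that no burst occurs, which has probability $(1-1/m)^m\ge1/4$. By the triangle inequality in $L^2$ on that event, the two root mean squared errors sum to at least $n(h-p)/(2m)$. Apply the temporal guarantee to the first task and the causal guarantee to the second:

$$
\Big(\rho_R\int X^2\,d\nu_{J,0}\Big)^{1/2}+\Big(\rho_C\int Y^2\,d\nu_{J,1}\Big)^{1/2}\ge\frac{n(h-p)}2.\tag{9}
$$

**Part (ii) and the final claim.** Take $J=0$, $h\le1/2$ and $p=h/n$. The tasks are defined for all $m\ge2n^2$. The two integrals are $\lambda[(1-p)^2+p(1-h)]\le\lambda$ and $\lambda(h-p)^2\le\lambda h^2$. Since $n-1\ge2n/3$, (9) gives

$$
\sqrt{\rho_R}+h\sqrt{\rho_C}\ge\tfrac13\sqrt{nh(1-h)}.
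$$

The choice $h=1/3$ yields $\max\{\rho_R,\rho_C\}\ge n/72$. If $\rho_R\le n/144$, choose $h=72\rho_R/n$. The right side is then at least $2\sqrt{\rho_R}$, so $\rho_C\ge n^2/(5184\rho_R)$.

**Part (i).** Take $p=n^{-1/4}/4$ and a generic $h\in[1/2,2/3]$. Then $\lambda\le2n$ and $h-p\ge1/4$. By (6), $\int X^2\,d\nu_{J,0}\le C'n^{3/2}$ for a universal $C'$.

If $\rho_R\le\sqrt n/(256C')$, the first term of (9) is at most $n/16$, while the right side is at least $n/8$. Hence $\rho_C\ge n^2/(256\delta_J)$.

The tasks are defined when $m\ge2+\sum_{j\le J}q_j$, and so whenever $m\ge3q_J$. Choose the largest $J$ with $3q_J\le m$. Since $\delta_J=q_0(q_J/q_0)^{-\eta_n}$ and $q_J>2m/(9(n-1))$, we obtain $\rho_C\ge c_nm^{\eta_n}$. ∎

## F Analysis of the Clipped Estimator

Here $\lesssim$ hides universal constants, and $\mathbb E[U;\mathcal A]$ means $\mathbb E[U\mathbf 1_{\mathcal A}]$.

**Lemma F.1 (Self-normalized moments).** *Let $Z_1,\dots,Z_m$ be bounded, nonnegative and i.i.d. Put $D=\sum_i(Z_i-\mathbb EZ_i)$, $N^2=\sum_iZ_i^2$ and $V=\mathbb EN^2$. With $0/0=0$, every event $\mathcal A$ satisfies*

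$$
\mathbb E\frac{D^4}{N^2+V}\le6V,\qquad\mathbb E[D^2;\mathcal A]\le\big(6V\,\mathbb E[N^2+V;\mathcal A]\big)^{1/2}.
$$

*Proof.* Take an independent copy $(Z_i')$ and put $\Delta_i=Z_i-Z_i'$. The function $(x,y)\mapsto x^4/y$ is jointly convex. By Jensen's inequality, the first expectation is at most $\mathbb E[(\sum_i\Delta_i)^4/(N^2+N'^2)]$.

Swapping $Z_i$ with $Z_i'$ preserves the denominator and changes the sign of $\Delta_i$. Averaging over all swaps bounds the numerator by $3(\sum_i\Delta_i^2)^2$. Nonnegativity gives $\sum_i\Delta_i^2\le N^2+N'^2$. So the expectation is at most $3\,\mathbb E\sum_i\Delta_i^2\le6V$. The second claim follows by Cauchy–Schwarz. ∎

### F.1 Preliminary Bounds

Use the notation of Appendix B, and put $v=m\operatorname{Var}X$. If $v=0$, then (3) makes $Y$ constant and (4) is exact. Assume $v>0$. Lemma B.1 and Cauchy–Schwarz give

$$
m\,\mathbb E[W^2I]\le8v,\qquad\mathbb E[WI]\le\sqrt{8pv/m}.\tag{10}
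$$

From the definitions,

$$
X-WI\le Y\le X+B(1-I),\qquad\mathbb EB\le\mathbb E[WI].\tag{11}
$$

Let $y_0$ be a median of $Y$. A median minimizes mean absolute deviation, so

$$
|y_0-g|\le\mathbb E|Y-y_0|\le\mathbb E|Y-g|\le\mathbb E|X-g|+2\,\mathbb E[WI]\lesssim\sqrt{v/m}.\tag{12}
$$

Markov's inequality gives $(y_0)_+\le2\,\mathbb EY_+\le2\,\mathbb E[R_0I+B]=2\,\mathbb E[WI]$. By (10), the variable $\widetilde W=W+(y_0)_+/p$ therefore satisfies

$$
m\,\mathbb E[\widetilde W^2I]\le72v.\tag{13}
$$

Set $Z=(Y-y_0)_+$. Define $D$, $N$ and $V$ from the batch values $Z_i$ as in Lemma F.1. By (3) and (12), $V\lesssim nv$. Finally, put

$$
\mathcal E=\{Z>\sqrt v\},\qquad\ell=m\,\mathbb P(\mathcal E),\qquad\mu=m\,\mathbb E(Z-\sqrt v)_+,\qquad\varrho=\sqrt n+n^2/\kappa^2.
$$

### F.2 A Large Unseen Tail Widens the Interval

**Lemma F.2.** *There is a universal $C_0$ such that $\mu^2>C_0(1+\ell)^2\varrho v$ implies $\mathbb P(N<2\mu/\kappa)\lesssim v/\mu^2$.*

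*Proof.* The hypothesis implies $\mu>0$, and hence $\ell>0$. Put $K=n^{1/4}$ and $\zeta=\mu/(4n\ell)$. Call a delayed reward *small* if $R_kh_k\le\zeta$, *weak* if $h_k\le Kp$, and *heavy* if it is neither. Each property depends only on the input $x_k$.

**Step 1: heavy rewards carry the tail.** By (11), (12) and Cauchy–Schwarz,

$$
\mu\le m\,\mathbb E[B(1-I);\mathcal E]+O(\sqrt{\ell v}).
$$

Small rewards contribute at most $n\zeta\ell=\mu/4$ to the first term.

Weak rewards contribute at most $3K\sqrt{\ell v}$. If $mp\le\ell$, this follows from $m\,\mathbb EB\le\sqrt{8mpv}$. Suppose instead that $mp>\ell$. On $I=0$, the weak part of $B$ is at most $KpW=-KX\le K(|X-g|+g_-)$. Since $X\ge0$ on $I=1$, we have $pg_-^2\le v/m$, so $g_-\le\sqrt{v/\ell}$. Their contribution is then at most $2K\sqrt{\ell v}$.

For large $C_0$, heavy rewards must therefore contribute at least $\mu/2$. Let $W^\circ$ be the sum of the heavy rewards in an episode. Equation (5) gives

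$$
m\,\mathbb E[W^\circ I]\ge m\,\mathbb E\sum_{k\text{ heavy}}R_k(1-h_k)I=m\,\mathbb E\sum_{k\text{ heavy}}R_kh_k(1-I)\ge\mu/2.\tag{14}
$$

In particular, heavy rewards exist, so $Kp<1$.

**Step 2: they cannot all be cancelled.** An episode with $I=1$ and $W^\circ>0$ has $B\ge\zeta$ and $B\ge KpW^\circ$. Call it *masked* if $p\widetilde W\ge B/2$, and *exposed* otherwise. On masked episodes,

$$
\widetilde W^2\ge\frac{B^2}{4p^2}\ge\frac{\zeta KW^\circ}{4p}\ge\frac{\zeta\sqrt n\,W^\circ}4.
$$

By (13), for large $C_0$,

$$
m\,\mathbb E[W^\circ;\text{masked}]\le\frac{288v}{\zeta\sqrt n}=\frac{1152\,\ell\sqrt n\,v}\mu\le\frac\mu4.
$$

Thus (14) gives $m\,\mathbb E[WI;\text{exposed}]\ge\mu/4$. By (10) and Cauchy–Schwarz, the expected number $\Lambda$ of exposed episodes in a batch satisfies $\Lambda\ge\mu^2/(128v)$.

**Step 3: exposed episodes are observed.** Each exposed episode has $Z\ge B-p\widetilde W\ge\zeta/2$. By Chebyshev's inequality, the batch contains at least $\Lambda/2$ of them, except with probability at most $4/\Lambda\lesssim v/\mu^2$. When it does,

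$$
N^2\ge\frac{\Lambda\zeta^2}8\ge\frac{\mu^4}{2^{14}n^2\ell^2v}\ge\frac{4\mu^2}{\kappa^2},
$$

provided $C_0\ge2^{16}$. ∎

### F.3 Proof of Theorem 3.3.2

We have $|\widehat G_\kappa-g|\le|\bar Y-g|+\kappa Q/m$ and $\mathbb EQ^2\le m\operatorname{Var}Y$. This gives the causal factor $(1+\kappa)^2$.

For the temporal factor, projection onto an interval is 1-Lipschitz, so

$$
m|\widehat G_\kappa-g|\le m|\bar X-g|+\big(m|\bar Y-g|-\kappa Q\big)_+.
$$

The first term has second moment $v$. The difference $D-m(\bar Y-g)$ is the centered sum of the variables $(y_0-Y_i)_+$. By (10)–(12), its second moment is $O(v)$. It remains to prove

$$
\mathbb E(|D|-\kappa Q)_+^2\lesssim\varrho v.\tag{15}
$$

**Step 1: compare $Q$ with $N$.** Let $\mathcal A$ be the event that fewer than $m/4$ of the $Z_i$ vanish. Each vanishes with probability at least $1/2$. For every $i$, the event $\mathcal A$ implies that fewer than $m/4$ of the other $m-1$ variables vanish. That event is independent of $Z_i$, and Hoeffding's inequality bounds its probability by $O(m^{-2})$.

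Hence $\mathbb E[N^2+V;\mathcal A]\lesssim V/m^2$. Lemma F.1 gives $\mathbb E[D^2;\mathcal A]\lesssim V/m\lesssim v$, because $m\ge n$.

Outside $\mathcal A$, pairing the positive $Z_i$ with the vanishing ones gives

$$
Q^2=\frac1m\sum_{i<j}(Y_i-Y_j)^2\ge\frac{N^2}4.
$$

It now suffices to bound $\mathbb EF^2$, where $F=(|D|-\kappa N/2)_+$.

**Step 2: the case $N^2>v$.** Here

$$
F^2\le\frac{4D^4}{\kappa^2N^2}\le\frac4{\kappa^2}\Big(1+\frac Vv\Big)\frac{D^4}{N^2+V}.
$$

Lemma F.1 and $V\lesssim nv$ give $\mathbb E[F^2;N^2>v]\lesssim n^2v/\kappa^2$.

**Step 3: the case $N^2\le v$.** Define $\widetilde D$, $\widetilde N$ and $\widetilde V$ from the truncated variables $\min\{Z_i,\sqrt v\}$. On this event no observation is truncated, so $\widetilde N=N$ and $D=\widetilde D-\mu$. Therefore

$$
F\le|\widetilde D|+\mu\,\mathbf 1\{N<2\mu/\kappa\}.
$$

Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$
\mathbb P(\widetilde N^2\le v)\le e\,\mathbb Ee^{-\widetilde N^2/v}\le e^{1-\widetilde V/(2v)}.
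$$

Lemma F.1 then gives

$$
\mathbb E[\widetilde D^2;\widetilde N^2\le v]\le\Big(6\widetilde V(v+\widetilde V)e^{1-\widetilde V/(2v)}\Big)^{1/2}\lesssim v.
$$

The remaining term is $\mu^2\,\mathbb P(N^2\le v,\ N<2\mu/\kappa)$. If $\mu^2>C_0(1+\ell)^2\varrho v$, Lemma F.2 bounds it by $O(v)$. Otherwise, note that $N^2\le v$ requires every episode to miss $\mathcal E$, which has probability at most $e^{-\ell}$. The term is then at most $C_0(1+\ell)^2e^{-\ell}\varrho v\lesssim\varrho v$.

This proves (15). Summing over coordinates proves the theorem. ∎

### F.4 Upper Bound in Theorem 3.3.1

Let $2C_1\sqrt n\le\rho\le n$, and choose $\kappa^2=2C_1n^2/\rho$. Theorem 3.3.2 gives a temporal factor of at most $\rho$ and a causal factor $(1+\kappa)^2\lesssim n^2/\rho$. ∎
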